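# Disentanglement from a Constant Number of Pairs per Image

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairs of images that share an unknown subset of their factors of variation identify those factors in the limit of unlimited data. We ask what can be learned when each image of a finite data set occurs in only a constant number of pairs on average, and the learner has no inductive bias. For factors with many values, a factor becomes learnable exactly when the average image shares it with more than one partner. At distance $\varepsilon$ above this threshold, annotations that name the shared factors give accuracy about $2\varepsilon$. Without them, the optimal accuracy has order $\varepsilon^2\log(1/\varepsilon)$. When factors change independently, we determine the optimal accuracy at every linear sample size. The case of one factor gives the sharp weak-recovery threshold and the optimal accuracy of the sparse stochastic block model with many communities, closing a factor-14 gap of Chin, Mossel, Sohn and Wein.

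## 1 Introduction

### 1.1 Broad Motivation

Locatello's thesis [Loc21], following [LPR+20], proves that paired observations identify the factors of variation even when nobody says which factors a pair shares. Its experiments show two further effects: sparser changes work better, and correct annotations improve performance. An identifiability theorem cannot measure either effect, because unlimited data remove the differences.

We therefore consider $N$ images and $\Theta(N)$ pairs. Images are treated as distinct symbols. This isolates what the supervision contributes from what an architecture might contribute.

### 1.2 Summary of Main Results

1. *How many pairs are needed before anything can be disentangled?*

   If each pair resamples $k$ of $d$ factors chosen uniformly, the threshold is $dN/(2(d-k))$ pairs. Above it, a positive fraction of the data set can be labeled in every factor with vanishing error. Theorem 1 covers general sharing distributions.

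2. *How much accuracy is lost without annotations?*

   The loss is strictly positive everywhere above the threshold, and it changes the critical exponent from one to two (Theorem 2). Under independent sharing, an explicit recursion gives the whole optimal learning curve (Theorem 3).

### 1.3 Relation with Prior Work

**Disentanglement.** Population guarantees are known for annotated pairs [SCK+20], unannotated pairs [LPR+20] and sparse perturbations [AHB22]. The finite-sample results of [AVST24, LJA26] concern interventional environments with structured mixing maps.

**Block models.** Consider $q$ communities, mean degree $c$ and signal strength $\lambda$. For large fixed $q$, the sufficient condition for weak recovery in [BMNN16] approaches $c\lambda>2$. For $q\to\infty$, [CMSW25, Theorem 1.7] proves impossibility when $c\lambda<1$ and possibility when $c\lambda>14$. Corollary 4 gives the constant $1$ and the optimal accuracy. Overlapping coordinate partitions of a subsampled Boolean hypercube are recovered in [KTW26, BMW26], at degrees that grow with the graph.

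**Borrowed ideas.** The reduction of upper bounds to a tree follows [MNS15], and refining a global estimate by belief propagation follows [MNS16]. Inference from two agreeing branches over a large alphabet goes back to [Mos01]. It is used in [KMS16] when a small fraction of the labels is given. Sprinkling and the extraction of expanders from giant components are standard [BJR07, Kri18]. The main new step is Lemma 6: every expander of the right size lies almost entirely within one value of one factor. This supplies the initial labels without further supervision.

## 2 Problem Formulation

We use the following finite version of the pair model.

▷ The data set $\mathcal X$ has $N$ images, with independent uniform factors $z(x)\in[n]^d$. Images with equal factors differ by noise.

▷ The shared set $S\subseteq[d]$ has distribution $p$. We write $\lambda_i=\Pr(i\in S)$.

▷ For each $S$, each ordered pair $(x,y)$ with $z_S(x)=z_S(y)$ is observed an independent Poisson number of times, with mean $cp_Sn^{|S|}/(2N)$. We call $S$ the *type* of these observations.

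▷ The learner knows $n,c,p$ and sees the multigraph $G$ of pairs. An *annotated* learner also sees the types.

There are about $cN/2$ pairs, and each keeps the factors in $S$ and resamples the others. We fix $d,c,p$, let $N\to\infty$, and assume:

**(A1)** $0<\lambda_i<1$ for all $i$, and $\Pr(i\in S,\ j\notin S)>0$ for all $i\ne j$.

**(A2)** $n\to\infty$ and $N/(n^d\log N)\to\infty$.

For $d\geq2$, the thesis's condition $\Pr(S\cap S'=\{i\})>0$ implies (A1).

The *accuracy* of a representation $\hat z:\mathcal X\to[n]^d$ on factor $i$ is
$$\operatorname{acc}_i(\hat z)=\max_{j,\sigma}\frac1N\big|\{x:\sigma(\hat z_j(x))=z_i(x)\}\big|,$$
where $\sigma$ ranges over permutations of $[n]$. Let $A_i^-$ and $A_i^+$ be the lower and upper limits of $\sup\mathbb E\operatorname{acc}_i$, with the supremum over unannotated estimators.

A *level set* is a set $\{x:z_i(x)=a\}$. Its size is about $b=N/n$. An edge is *$i$-open* if its type contains $i$, and these edges form the graph $G^i$. Put
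$$t_i=c\lambda_i,\qquad J=\{i:t_i>1\}.$$
Let $\beta(t)$ be the largest solution of $\beta=1-e^{-t\beta}$, and let
$$\kappa(t)=\Pr\big(\operatorname{Poi}(t\beta(t))\ge2\big).$$
We abbreviate "with probability $1-o(1)$" by *whp*.

## 3 Disentangling with Small Expanders

An *$\eta$-block* is a subgraph with vertex set $W$ such that:

- $\eta b\le|W|\le2b$;
- all degrees lie in $[2,1/\eta]$, and every cycle is longer than $2/\eta$;
- every $U\subseteq W$ with $|U|\le|W|/2$ has at least $\eta|U|$ boundary edges in the subgraph.

Fix $c_0<c$ with $c_0\lambda_i>1$ for all $i\in J$, and take $\eta$ from Lemma 8. Let $L\to\infty$ sufficiently slowly, and put $\kappa_0=\min_{i\in J}\kappa(t_i)$.

> **Algorithm 1**
>
> 1. Keep each pair with probability $c_0/c$, obtaining $G_0$.
> 2. Choose a maximal family $\mathcal B$ of vertex sets of $\eta$-blocks of $G_0$ with pairwise intersections of size at most $\eta^2b/8$.
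> 3. For $W\in\mathcal B$, let $\overline W$ be the set of vertices on paths of $G$ of length at most $L$ with both ends in $W$. Erase every image that lies in more than $3d/\eta$ of these sets.
> 4. Keep a maximal subfamily of the $\overline W$ with pairwise intersections of size at most $\kappa_0b/4$.
> 5. Split it into $|J|$ groups, minimizing the sum of pairwise intersection sizes within groups.
> 6. Each group defines one partial coordinate, whose values number its sets. Discard any sets beyond the first $n$, and break ties arbitrarily.

## 4 Analysis

**Theorem 1 (Threshold).** *Assume (A1) and (A2).*

*(i) With annotations, the optimal accuracy on factor $i$ converges to $\beta(t_i)$. In particular, $A_i^+=0$ if $t_i\le1$.*

*(ii) If $t_i>1$, then $0<\kappa(t_i)\le A_i^-\le A_i^+<\beta(t_i)$.*

*(iii) Whp, the coordinates of Algorithm 1 correspond one-to-one to the factors in $J$. Up to renaming values, the coordinate for factor $i$ labels $(\kappa(t_i)+o(1))N$ images and makes $o(N)$ mistakes.*

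*Proof sketch.* Every block lies almost entirely in a level set (Lemma 6). Above the threshold, almost every level set contains a block (Lemma 8). Short paths between vertices of a block then fill out the part of its level set that is attached in two directions (Lemma 9). The upper bounds come from a tree (Lemma 10).

**Discussion.** With $k$ uniformly chosen changes, $\lambda_i=1-k/d$. For $d=7$, learning starts at $7N/12$ pairs when $k=1$ and at $7N/2$ pairs when $k=6$. At twice the threshold, $\beta\approx0.80$ and $\kappa\approx0.47$.

**Theorem 2 (Critical behavior).** *Fix $p$ and let $c\lambda_i=1+\varepsilon$. There is a constant $C_p$ such that, as $\varepsilon\downarrow0$,*
$$\frac{4-o(1)}{\log(1/\lambda_i)}\,\varepsilon^2\log\frac1\varepsilon\ \le\ A_i^-\ \le\ A_i^+\ \le\ C_p\,\varepsilon^2\log\frac1\varepsilon .$$

Since $\beta(1+\varepsilon)\sim2\varepsilon$, annotations improve accuracy by an unbounded ratio near the threshold.

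To describe the whole curve, define a map on distributions of pairs $(f,g)\in[0,1]^2$. Draw a $\operatorname{Poi}(c)$ number of independent samples $(f_u,g_u)$, and then independent bits $I_u\sim\operatorname{Ber}(\lambda f_u)$. If $\sum_uI_u\ge2$, return $(1,1)$. Otherwise return
$$\left(\frac{\theta}{1+\theta},\ \frac1{1+\theta}\max_u\frac{\lambda g_u}{1-\lambda f_u}\right),\qquad \theta=\sum_u\frac{\lambda f_u}{1-\lambda f_u},\tag{1}$$
where an empty maximum is zero.

**Theorem 3 (Optimal learning curve).** *Iterate this map from the point mass at $(1,1)$. Then $\mathbb Eg$ decreases to a limit $\alpha(c,\lambda)$. If the events $\{i\in S\}$ are independent, then for every $c>0$,*
$$A_i^-=A_i^+=\alpha(c,\lambda_i).$$
*In this case the lower bound of Theorem 2 is asymptotically exact.*

**Corollary 4 (Block models).** *Fix $c>0$ and $\lambda\in(0,1)$. Give $N$ vertices independent uniform labels in $[q]$, where $q\to\infty$ and $q=o(N/\log N)$. Join pairs independently, with probability $c(1+(q-1)\lambda)/N$ within communities and $c(1-\lambda)/N$ across them. The optimal expected accuracy converges to $\alpha(c,\lambda)$. A positive accuracy is attainable whp if and only if $c\lambda>1$.*

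## 5 Proofs

### 5.1 The Local Limit

For $T\subseteq[d]$, a *$T$-cell* consists of all images with prescribed values on $T$. By (A2) and Chernoff's bound, whp all $T$-cells have size $(1+o(1))N/n^{|T|}$, uniformly. We call such $z$ *balanced*, and condition on a balanced $z$ through Section 5.4.

Let $\mathcal T$ be a Galton–Watson tree with root $o$, offspring law $\operatorname{Poi}(c)$ and independent edge types of law $p$. For each $i$, give every $i$-open cluster an independent uniform label in $[0,1]$. The *$i$-core* is the union of the doubly infinite $i$-open paths. The root's $i$-cluster is infinite with probability $\beta(t_i)$, and the root is in the $i$-core with probability $\kappa(t_i)$.

In $G$, an image has a Poisson number of edges of type $S$, with mean $(1+o(1))cp_S$, leading to uniform members of its $S$-cell. An exploration to fixed depth whp never revisits a vertex or redraws a value already seen. For any fixed radius, this gives the following facts whp.

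**(L1)** In any given cell, the frequency of a property of typed balls approaches its probability in $\mathcal T$. Indeed, two distinct balls converge to independent trees, so Chebyshev's inequality applies.

**(L2)** All but $o(N)$ balls are *clean*: they are trees in which two vertices agree on factor $i$ exactly when an $i$-open path joins them.

**(L3)** The neighborhood of any set $X$ of at most $\gamma N$ images has size at most $\gamma'N$, where $\gamma'\to0$ as $\gamma\to0$. Indeed, for any $M$, the radius-$R$ neighborhood has size at most $M|X|$ plus the number of radius-$2R$ balls larger than $M$.

Let $K_r^i$ be the set of midpoints of $i$-open paths of length $2r$. Put $K^i=K^i_{r_N}$, where $r_N\to\infty$ so slowly that the coupling in (L1) holds at radius $r_N$. Then $|K^i|=(\kappa(t_i)+o(1))N$, and $|K_r^i\setminus K^i|/N$ vanishes as $N\to\infty$ and then $r\to\infty$. By (L3), $G$ with $K^i$ marked converges locally to $\mathcal T$ with its $i$-core marked.

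In Sections 5.2–5.4 we assume $J\neq\emptyset$, so $c>1$.

### 5.2 Blocks Lie in Level Sets

Given $W$, let $\delta_T(x)$ be the fraction of the $T$-cell of $x$ that lies in $W$. An edge $xy$ of type $S$ inside $W$ is *$\rho$-light* if $\delta_S(x)<\rho$, and *heavy* otherwise.

**Lemma 5.** *For every $\gamma>0$ there is $\rho>0$ such that the following holds whp. For every tree in $G$ with vertex set $W$ of size $s\ge\log N$, at most $\gamma s$ other edges inside $W$ are $\rho$-light.*

*Proof.* There are at most $4^s$ rooted ordered trees on $s$ vertices, and the total edge intensity at a vertex is at most $2c$. The expected number of such trees in $G$ is therefore at most $N(8c)^s$.

Given one such tree, the other edges still form the same Poisson process, by Mecke's formula. The number of light ones is Poisson with mean at most $c\rho s$. It exceeds $\gamma s$ with probability at most $(ec\rho/\gamma)^{\gamma s}$. Choose $\rho$ with $8c(ec\rho/\gamma)^\gamma\le e^{-2}$ and sum over $s\geq \log N$. ∎

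**Lemma 6.** *Fix $\eta>0$. Whp, every $\eta$-block has all but $o(b)$ of its vertices in one component of some $G^i$, uniformly over blocks.*

*Proof.* By a diagonal argument, we may assume that for each $\gamma$ the conclusion of Lemma 5 holds for all large $N$. It suffices to prove the claim along a subsequence of any sequence of blocks $H$. Let $W$ be the vertex set and $s=|W|$.

**Step 1: few edges are light.** Contract the components of the heavy edges of $H$. This gives a connected multigraph $H'$ whose edges are the light edges. Apply Lemma 5 to a spanning tree of $H$ that uses as many heavy edges as possible. The cycle rank $\chi=|E(H')|-|V(H')|+1$ is then at most $\gamma s$.

Call a node of $H'$ *special* if it has degree at least three or contains more than $s/2$ vertices. By expansion, any other node contains at most $2/\eta$ vertices. The girth and minimum-degree conditions then force it to be a path of vertices of degree two in $H$.

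Since $\sum_v(\deg_{H'}v-2)=2\chi-2$, the special nodes have total degree at most $6\chi+2$. By expansion, a path of degree-two vertices has at most $2/\eta$ vertices. Hence $H$ has at most
$$(6\gamma s+2)(2/\eta+1)\tag{2}$$
light edges.

**Step 2: density passes to intersections.** Fix $T,T'$ and a $(T\cap T')$-cell $C$ in which $W$ has density $\delta$. The $T$-cells of density above $\rho$ cover at most a fraction $\delta/\rho$ of $C$, and the same holds for $T'$.

Within $C$, these two unions depend on disjoint sets of coordinates. By balance, their intersection covers at most a fraction $2\delta^2/\rho^2$ of $C$. Summing over cells with $\delta<\rho'$ gives
$$\big|\{x\in W:\delta_T(x)>\rho,\ \delta_{T'}(x)>\rho,\ \delta_{T\cap T'}(x)<\rho'\}\big|\le2\rho's/\rho^2.\tag{3}$$

**Step 3: one cell dominates.** Choose a uniform oriented edge $(x,y)$ of $H$, with type $S$. Since degrees are bounded, the law of $x$ is within a constant factor of uniform on $W$. Pass to a subsequence on which $(S,(\delta_T(x))_T)$ converges in law. In the limit, almost surely:

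- $\delta_\emptyset=0$, because $s\le2N/n$;
- $\delta_S>0$, by (2) with $\gamma$ arbitrarily small;
- $\delta_T>0$ and $\delta_{T'}>0$ imply $\delta_{T\cap T'}>0$, by (3).

Choose an inclusion-minimal $T$ with $\Pr(\delta_T>0)>0$. Then $T\ne\emptyset$, and $\delta_T>0$ almost surely implies $T\subseteq S$.

Fix $i\in T$ and a small $\rho>0$. The set $U=\{x\in W:\delta_T(x)\ge\rho\}$ has size $\Omega(s)$. All but $o(s)$ edges at $U$ have a type containing $T$, and such edges are $i$-open and stay in $U$. Thus $U$ splits into $i$-open connected pieces with $o(s)$ boundary edges in total.

By expansion, the pieces of size at most $s/2$ contain $o(s)$ vertices altogether. Some piece is therefore larger than $s/2$, and expansion shows that its complement in $W$ has size $o(s)$. ∎

### 5.3 Level Sets Contain Blocks

Fix a level set $B$ of factor $i$. By (A1), the support of $p$ contains sets $S_1,\dots,S_d$, possibly repeated, whose intersection is $\{i\}$.

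Consider an independent copy of the pair graph with parameter $\xi>0$ in place of $c$, and split it into $d$ independent equal layers. In layer $l$, let each image point to its partner in the first pair of type $S_l$ that it starts. Each pointer exists independently with probability at least a constant $\xi'>0$. When it exists, it is uniform in the $S_l$-cell.

A *route* follows pointers through layers $1,\dots,d$, so it is $i$-open. By balance, $d$ uniform steps of these types end nearly uniformly in $B$, from any start in $B$.

**Lemma 7.** *For $\xi,\gamma>0$ there is $\zeta>0$ such that the following holds for any fixed $U,U'\subseteq B$ of size at least $\gamma b$. Each image of $B$ has a route to $U'$ with probability at least $\zeta$. With probability at least $1-e^{-\zeta b}$, there are $\zeta b$ vertex-disjoint routes from $U$ to $U'$.*

*Proof.* The first claim follows from the preceding paragraph. For the second, explore $\zeta_1b$ routes in turn from uniform starts in $B$. Abandon a route when it meets a previously visited image.

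With fresh uniform steps, every position is uniform in $B$ and the two ends are nearly independent. Given the past, a trial therefore succeeds with probability at least
$$(\xi')^d\big(\gamma^2/2-2(d+1)^2\zeta_1\big).$$
Take $\zeta_1$ small and apply Chernoff's bound. ∎

**Lemma 8.** *There is $\eta>0$ such that any given level set of a factor in $J$ whp contains an $\eta$-block of $G_0$.*

*Proof.* Split $G_0$ into independent graphs with parameters $c_0-\xi$ and $\xi$, where $(c_0-\xi)\lambda_i>1$. Put $\gamma=\beta((c_0-\xi)\lambda_i)/20$. Let $Y\subseteq B$ be the union of the $i$-open components of the first graph that have at least $M$ vertices. For each fixed $M$, (L1) gives $|Y|\ge10\gamma b$ whp.

Fix a spanning forest of these components. The number of bipartitions of $Y$ that cut at most $\eta_1b$ forest edges is at most
$$2^{2b/M}\sum_{j\le\eta_1b}\binom{\lceil 2b\rceil}{j}\le e^{\zeta b/2},$$
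if $M$ is large and $\eta_1\le\zeta$ is small. Apply Lemma 7 in the second graph to each such bipartition whose parts both have size at least $\gamma b$. Whp,
$$X\subseteq B,\quad\gamma b\le|X\cap Y|\le|Y|-\gamma b\quad\Longrightarrow\quad|\partial X|\ge\eta_1b\ \text{ in }G_0^i.\tag{4}$$

Choose $\Delta$ so large that whp at most $\eta_1b/4$ edges of $G_0^i[B]$ meet vertices of degree above $\Delta$. This is possible by (L1) and the Poisson degree tails. Put $\eta_2=\eta_1/8$ and $\eta=\eta_2\gamma/\Delta^2$. Delete those edges, and then the $o(b)$ edges on cycles of length at most $2/\eta$. Now (4) holds with $\eta_1b/2$.

Start from $V=B$. While some cut of $V$ has fewer edges than $\eta_2$ times the size of its smaller side, remove the side containing fewer points of $Y$. The union of the removed sets always has at most $\eta_2|B|<\eta_1b/2$ boundary edges. Each removal leaves at least half of the remaining points of $Y$. By (4), this union can therefore never reach $\gamma b$ points of $Y$. The process ends with a graph of expansion at least $\eta_2$ on $|V|\ge9\gamma b$ vertices.

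Repeatedly deleting leaves preserves the expansion bound and the cycle rank. A spanning tree of $V$ has an edge with at least $(|V|-1)/\Delta$ vertices on each side. So the cycle rank is at least $\eta_2(|V|-1)/\Delta-1$. Since degrees are at most $\Delta$, at least $\eta b$ vertices survive the leaf deletion. They form an $\eta$-block. ∎

### 5.4 Recovering the Cores

**Lemma 9.** *Whp, after reordering coordinates and renaming values, Algorithm 1 has the following property for all $i\in J$ and all but $o(N)$ images $x$. Coordinate $i$ is defined at $x$ exactly when $x\in K^i$, and it then equals $z_i(x)$.*

*Proof.* **Step 1: the chosen blocks.** Distinct level sets share $o(b)$ images. Lemma 6 therefore assigns to each $W\in\mathcal B$ a unique level set $B_W$, of a factor $i_W$.

A level set receives at most $3/\eta$ members. Otherwise $\lceil2/\eta\rceil$ of them would cover more than $1.4b$ images, by inclusion–exclusion. Thus $|\mathcal B|=O(n)$, and the set $\bigcup_W(W\setminus B_W)$ of *stray* images has size $o(N)$.

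By Lemma 8 and maximality, all but $o(n)$ level sets of each factor in $J$ receive a member. For $i\notin J$, (L1) shows that only $o(N)$ images lie in components of $G^i$ of size $\Omega(b)$. So only $o(n)$ level sets of such factors receive a member.

Call $x$ *regular* if, for every $W\in\mathcal B$,
$$x\in\overline W\iff x\in K^{i_W}\cap B_W.\tag{5}$$
We show that all but $o(N)$ images are regular before the erasure in line 3. That erasure does not affect regular images.

**Step 2: no false inclusions.** Fix $L$ and $r$. By (L2) and (L3), all but $o(N)$ images $x$ have a clean ball of radius $L+r$ without strays.

Suppose that such an $x$ lies in $\overline W$. Both ends of its path lie in $B_W$, so the path is $i_W$-open. The block has minimum degree two, so we can extend both ends by $r$ steps inside it without backtracking. The extensions are also open, and hence $x\in K_r^{i_W}\cap B_W$.

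Letting $r\to\infty$ proves the forward implication in (5) outside $o(N)$ images. This remains true if $L\to\infty$ slowly enough.

**Step 3: no omissions.** Fix $\xi<c-c_0$. Write $G=G'\cup G''$, where $G'\supseteq G_0$ and $G''$ is independent with parameter $\xi$. By continuity of $\kappa$, passing from $G$ to $G'$ removes from $K^i$ a fraction of the data set that vanishes as $\xi\to0$.

Condition on $G'$ and $G_0$, and let $x\in B_W$ remain in $K^{i_W}$. Take $r$ vertices on each side of $x$ along its open path in $G'$. Their routes in $G''$ whp avoid each other and the rest of this segment, so they are asymptotically independent.

By Lemma 7, both sides have a route to $W\cap B_W$ with probability at least $1-2(1-\zeta)^r-o(1)$. In that case $x\in\overline W$ once $L\ge2r+2d$. Each $x$ concerns at most $3d/\eta$ blocks. Letting $r\to\infty$ and then $\xi\to0$ proves the reverse implication outside $o(N)$ images.

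**Step 4: duplicates.** After the erasure, each image lies in boundedly many sets. By (5) and (L1), all but $o(n)$ of the sets are *accurate*, meaning that
$$i_W\in J,\qquad|\overline W\,\triangle\,(K^{i_W}\cap B_W)|=o(b),\qquad|\overline W|=(\kappa(t_{i_W})+o(1))b.$$
The inaccurate sets have total size $o(N)$, so they can exclude only $o(n)$ sets in line 4. Two accurate sets conflict exactly when they belong to the same level set. Hence line 4 keeps exactly one accurate set for all but $o(n)$ level sets of each factor in $J$.

**Step 5: grouping.** Grouping the accurate sets by their true factor, and the others arbitrarily, costs $o(N)$ in line 5.

For distinct $i,j\in J$, the root of $\mathcal T$ lies in both cores with positive probability. By (L1), all but $o(n^2)$ of the $\{i,j\}$-cells contain $\Omega(N/n^2)$ points of $K^i\cap K^j$. By (5), a grouping of cost $o(N)$ can therefore place only $o(n^2)$ pairs from different factors together.

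Each factor in $J$ has $\Omega(n)$ sets in some group, and that group then has only $o(n)$ sets from other factors. There are exactly $|J|$ groups, so the grouping is correct up to $o(n)$ sets. Those sets, and any discarded in line 6, have total size $o(N)$. ∎

By (L3), Lemma 9 lets us apply any rule that inspects a ball of fixed radius with its labeled $i$-core and selects one of the core labels. The limiting accuracy is at least the rule's success probability on $\mathcal T$. We call such rules *local*.

### 5.5 The Upper Bound

Fix $i$, and write $t=t_i$, $\lambda=\lambda_i$, $\beta=\beta(t)$ and $\kappa=\kappa(t)$. From now on, "open" means $i$-open.

Reveal the untyped tree to depth $R$ and all labels at depth $R$. Let $a_R$ be the optimal probability of guessing the root's $i$-label. Equivalently, it is the expected largest atom of the posterior. By the Markov property, $a_R$ is nonincreasing.

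**Lemma 10.** *For every $R$, we have $A_i^+\le a_R$. For annotated estimators, the same bound holds with the edge types also revealed.*

*Proof.* Sample $\lceil\sqrt{Nn\log n}\rceil$ reference images. This number is $o(N)$ and much larger than $\log(d\,n!)$. By Hoeffding's inequality, the best alignment $(j,\sigma)$ on the sample is whp within $o(1)$ of optimal on $\mathcal X$.

Choose an independent uniform image $x$, and let $V$ consist of the images at distance less than $R$ from it. Whp, $V$ avoids the reference sample. Therefore $\mathbb E\operatorname{acc}_i$ is at most $o(1)$ plus the best probability of guessing $z_i(x)$ from $G$ and the factors outside $V$.

The posterior of the factors on $V$ is proportional to
$$e^{-\Lambda}\prod_{uv\text{ meeting }V}\ \sum_Sp_Sn^{|S|}\mathbf 1\{z_S(u)=z_S(v)\},$$
where $\Lambda$ is the total intensity of pairs meeting $V$. The size of $V$ is bounded in probability. By balance, $\Lambda=c|V|+o(1)$ uniformly over assignments on $V$.

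Thus both the law of the ball and this posterior are within $o(1)$, in total variation, of their versions in $\mathcal T$ with labels rounded into $n$ equal intervals. Revealing the unrounded boundary labels can only help. As $n\to\infty$, the largest posterior mass of an interval tends to the largest atom, and dominated convergence gives the claim. With annotations, keep only the observed term of each sum over $S$. ∎

We need two more notions on $\mathcal T$. A vertex is a *fork* if two infinite open paths descend from it through different children. Forks lie in the core, and every core vertex is a fork or descends from one. For $t>1$, an infinite root cluster almost surely has a unique highest fork, its *first fork*.

For a given $R$, a vertex is *pinned* if it has depth $R$, or if two open paths descend from it to depth $R$ through different children. The revealed labels show which vertices are pinned and determine their labels. In any fixed ball, the pinned vertices are exactly the forks for all large $R$, almost surely.

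The expected number of open paths from the root to a fork at depth $\ell$ is $t^\ell\kappa$. By Mecke's formula, along such a distinguished path the types are independent and conditioned to contain $i$. Each of its first $\ell$ vertices also has an independent ordinary family of further descendants.

### 5.6 Proof of Theorem 1

Lemma 9 gives (iii) and the lower bound in (ii).

With types revealed, the root's label can be guessed exactly when its cluster reaches depth $R$. This probability tends to $\beta$. Conversely, the annotated local rule that follows an open path of length at most $r$ to the core has accuracy tending to $\beta$ as $r\to\infty$. This proves (i).

For the strict inequality, define a *fuse* to be a descending path of $d$ edges such that:

- it starts at a depth divisible by $d$;
- its inner vertices have one child each;
- no factor other than $i$ is shared by all its edges.

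Fuses are edge-disjoint. Given their positions, they are open independently, with a probability $\pi$ that depends only on $p$ and $i$. By (A1), $0<\pi<1$.

Let $E$ be the event that the root has exactly two children, both branches begin with a fuse ending at a fork, and exactly one of these fuses is open. It has positive probability. Exchanging the type sequences of the two fuses preserves probability and, for $R>d$, the partitions at depth $R$ for all factors. It also switches the root between two different labels.

Every guess therefore fails with conditional probability at least $1/2$ on $E$, although the root's cluster is infinite. Hence $\lim_Ra_R\le\beta-\Pr(E)/2$. ∎

### 5.7 Proof of Theorem 2

Here $t=1+\varepsilon$, so $\beta\sim2\varepsilon$ and $\kappa\sim2\varepsilon^2$.

**Lower bound.** Fix $\gamma\in(0,1)$ and let $r=\lfloor(2-\gamma)\log(1/\varepsilon)/\log c\rfloor$. Use the label of the nearest core vertex within distance $r$. This succeeds if, for some $\ell\le r$, the root's cluster contains a fork at depth $\ell$ and the tree has no other fork of depth at most $\ell$. These events are disjoint.

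Given a distinguished open path to a fork at depth $\ell$, the expected number of other forks of depth at most $\ell$ is at most
$$\ell t\beta+\ell^2c^\ell\kappa=o(1).$$
The first term counts forks on the path and the second counts those off it. The success probability is therefore at least $(1-o(1))\kappa r$. Use $c\to1/\lambda$ and let $\gamma\to0$.

**Upper bound.** Let $d$ divide $R$. In addition to the boundary labels, reveal the positions of the fuses and the types of all other edges. The labels of the other factors then give no information about which fuses are open.

The partition by $i$-labels at depth $R$ imposes two conditions. The subtree spanned by each class is open, and no open path joins two such subtrees. The first condition fixes some fuses. The second is a decreasing event in the remaining ones.

Suppose that the path from the root to the subtree of a class contains $F$ fuses. If it meets the subtree of another class, the posterior mass of the first class is zero. Otherwise, Harris's inequality (increasing and decreasing events of independent bits are negatively correlated) bounds this mass by $\pi^F$.

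For any $h$, the largest atom is thus at most $\pi^h$ plus the total mass of classes with $F<h$. As $R\to\infty$, the mean of that total tends to the probability that the root's cluster has a first fork, reached through fewer than $h$ fuses.

Along a distinguished open path, consecutive segments of $d$ edges are fuses independently with probability at least some $\zeta>0$, uniformly in $\varepsilon\le1$. Lemma 10 gives
$$A_i^+\le\pi^h+\kappa\sum_{\ell\ge0}t^\ell\Pr\big(\operatorname{Bin}(\lfloor\ell/d\rfloor,\zeta)<h\big).$$
Take $h=\lceil2\log(1/\varepsilon)/\log(1/\pi)\rceil$. The terms with $\ell\le4dh/\zeta$ sum to $O(h)$. By Chernoff's bound, each later term is at most $t^\ell e^{-\zeta\ell/(16d)}$, and these sum to $O(1)$ for small $\varepsilon$. ∎

### 5.8 Proof of Theorem 3 and Corollary 4

Given the tree, the factors are now independent, so only the $i$-labels matter.

**The recursion.** Fix $R$. Let $\mu_v$ be the atomic part of the posterior of the label of $v$, given the observations in its subtree. Let $f_v$ be its total mass and $g_v$ its largest atom.

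For a child $u$ of $v$, let $I_u$ indicate an open path from $v$ through $u$ to depth $R$. Given the children's subtrees and their separate boundary partitions, the $I_u$ are independent $\operatorname{Ber}(\lambda f_u)$ variables. If $\sum_uI_u\ge2$, then $v$ is pinned and $\mu_v$ is a unit mass. Otherwise, the only further information is that $\sum_uI_u\le1$, and Bayes' rule gives
$$\mu_v=\frac{\nu_v}{1+|\nu_v|},\qquad\nu_v=\sum_u\frac{\lambda\mu_u}{1-\lambda f_u}.\tag{6}$$
Here $|\cdot|$ denotes total mass, and the summands have disjoint supports. This is (1). Hence $a_R=\mathbb Eg_o$ decreases to $\alpha$, and $A_i^+\le\alpha$.

**A local rule attains it.** We may assume $t>1$. If the root is pinned, output its label. Otherwise, the atoms of $\nu_o$ correspond to the pinned vertices that have no pinned ancestor. For $r<R$, split $\nu_v=\nu_v^{\rm near}+\nu_v^{\rm far}$ according to whether the corresponding pinned vertex has depth at most $r$.

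In (6), a pinned child contributes mass $\lambda/(1-\lambda)$. An unpinned child contributes
$$\frac{\lambda\nu_u}{1+(1-\lambda)|\nu_u|}.$$
Define $\tilde\nu$ by the same recursion, but with $\tilde\nu_v=0$ at unpinned vertices of depth $r$. The function $\theta\mapsto\lambda\theta/(1+(1-\lambda)\theta)$ is increasing, so induction gives $|\tilde\nu_v|\le|\nu_v|$. The denominators are therefore smaller for $\tilde\nu$, and a second induction gives $\tilde\nu_v\ge\nu_v^{\rm near}$. Consequently,
$$\tilde\nu_o-\nu_o^{\rm near}\ \text{ is nonnegative and has mass at most }|\nu_o^{\rm far}|.$$

Choosing the largest atom of $\tilde\nu_o$ thus loses at most $|\nu_o^{\rm far}|/(1+|\nu_o|)$ in posterior probability, compared with the optimal guess. As $R\to\infty$, the mean of this bound tends to the probability that the root's cluster is infinite and its first fork is deeper than $r$. This tends to zero as $r\to\infty$.

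The rule uses only the highest pinned vertices within depth $r$. For all large $R$, these are the highest core vertices. It therefore converges to a local rule, and $A_i^-\ge\alpha$.

**The constant.** By (6), a pinned vertex at depth $\ell$ contributes an atom of mass at most $\lambda^\ell/(1-\lambda)$. Hence
$$\alpha\le(r+1)t^r\kappa+\lambda^r/(1-\lambda).$$
Taking $r=\lceil2\log(1/\varepsilon)/\log(1/\lambda)\rceil$ matches the lower bound of Theorem 2. ∎

For Corollary 4, take $d=1$, $n=q$ and $p_{\{1\}}=\lambda$. All edge probabilities tend to zero. The block model and its thinnings are therefore jointly distributed as the simple graphs underlying our Poisson graphs, with intensities changed by factors $1+o(1)$. Every estimate above tolerates these factors, and the estimators do not need loops or multiplicities. Theorems 1 and 3 give the result. ∎

## 6 Concluding Remarks

With linearly many pairs, annotations leave the onset of learning unchanged, but they improve accuracy at every sample size beyond it. Unannotated pairs reveal the images that are attached to their level set in two directions. The loss comes from images attached in only one.

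**Limits of this work.** The results require many values per factor and many images per factor vector. They do not cover grids with exactly one image per vector. Algorithm 1 takes exponential time. Polynomial time throughout the range is unlikely, since [CMSW25, Theorem 1.4] proves low-degree hardness for $d=1$ when $c\lambda^2\le1$ and $n\le N^{1/2-\Omega(1)}$.

**Open problem.** For a fixed number $k$ of changes, we determine the threshold and the critical order, but not the whole curve. It remains open whether local rules based on all the cores attain the bound of Lemma 10 in that case.

## Bibliography

[AHB22] K. Ahuja, J. Hartford, Y. Bengio. Weakly supervised representation learning with sparse perturbations. arXiv:2206.01101.

[AVST24] E. Acartürk, B. Varıcı, K. Shanmugam, A. Tajer. Sample complexity of interventional causal representation learning. NeurIPS, 2024.

[BJR07] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 2007.

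[BMNN16] J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. COLT, 2016.

[BMW26] R.-D. Buhai, D. Mazzali, W. Wrzos-Kaminska. Efficient recovery of latent coordinate structure from sparse observations of the hypercube. arXiv:2610.11741.

[CMSW25] B. Chin, E. Mossel, Y. Sohn, A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.

[KMS16] V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. *IEEE Transactions on Information Theory*, 2016.

[Kri18] M. Krivelevich. Finding and using expanders in locally sparse graphs. *SIAM Journal on Discrete Mathematics*, 2018.

[KTW26] M. Kapralov, L. Trevisan, W. Wrzos-Kaminska. Recovering communities in structured random graphs. arXiv:2601.16910.

[LJA26] I. Lee, T. Jin, B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.

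[Loc21] F. Locatello. *Enforcing and Discovering Structure in Machine Learning*. Doctoral thesis, ETH Zurich. arXiv:2111.13693.

[LPR+20] F. Locatello, B. Poole, G. Rätsch, B. Schölkopf, O. Bachem, M. Tschannen. Weakly-supervised disentanglement without compromises. ICML, 2020.

[MNS15] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 2015.

[MNS16] E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Annals of Applied Probability*, 2016.

[Mos01] E. Mossel. Reconstruction on trees: beating the second eigenvalue. *Annals of Applied Probability*, 2001.

[SCK+20] R. Shu, Y. Chen, A. Kumar, S. Ermon, B. Poole. Weakly supervised disentanglement with guarantees. ICLR, 2020.
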